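# A Universally Optimal Modified Softmax Gate for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of experts, the gate and the experts read the same input, and their parameters can become confounded. Nguyen, Akbarian, Nguyen and Ho proposed transforming the input of the gate. We determine which analytic element-wise transformations remove the confounding for every *tame* expert family, a class that contains multinomial logistic regressions and classifiers or Gaussian models built from the usual analytic neural networks. A transformation does so if and only if it is not itself tame. Thus $\cos x$ and $x+\varepsilon\sin x$ succeed, while the identity, sigmoid, tanh and powers fail. In classification, maximum likelihood under a successful transformation needs at most a constant multiple of the sample size needed under any other transformation. This holds for all pseudometric losses at once, and even against an experimenter who chooses the gate and expert inputs separately and adaptively. For regular multinomial logistic experts in a $k$-component model, we obtain the exact minimax rate $n^{-1/(4k-2)}$, with no separation assumption and even if other experts collapse. Under the standard softmax gate, the same experts are unidentifiable once $k$ is large enough.

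## 1. Introduction

A mixture of experts (MoE) combines several predictors with input-dependent weights (Jacobs et al., 1991). Its statistical theory has repeatedly found that the gate affects how well the experts can be estimated. Ho et al. (2022) treated Gaussian experts with covariate-free weights. Nguyen et al. (2023) found further parameter interactions under softmax gating, and Zhang and Zhang (2026) determined the algebraic orders that govern them. Nguyen et al. (2024b) compared the sigmoid and softmax gates in regression. Nguyen et al. (2026) gave bounds for dense and sparse Gaussian MoE that track the separation of the experts.

In classification, a single label does not identify a mixture at a fixed input, so identification must come from the dependence on that input. Li et al. (2026) study this problem for binary labels and constant weights. For the softmax gating multinomial logistic MoE, Nguyen et al. (2024a) proposed feeding a transformed input $M(X)$ to the gate. They listed cosine, tanh, sigmoid and powers among the candidates, and suggested that the device should help for other expert families too. Pham et al. (2026) later advocated a sigmoid gate for the same problem.

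These comparisons concern particular gates and losses. We ask whether one transformation is best for all expert families, parameter values and losses. To our knowledge, no such optimality result was known.

**Problem Setup.** The covariate $X$ has a Lebesgue density and takes values in a compact set $\mathcal X\subset\mathbb R^d$. An expert is a conditional density $f(y|x,\eta)$ with respect to a $\sigma$-finite measure $\nu$. Gating parameters lie in a compact set $\mathcal B\subset\mathbb R^d$, and expert parameters lie in a compact set $\Omega$. Put $\Theta=\mathcal B\times\Omega$, and let $\mathcal O_k(\Theta)$ be the set of probability measures $G=\sum_{i=1}^k w_i\delta_{(\beta_i,\eta_i)}$ on $\Theta$. Weights may vanish and atoms may coincide.

We give the gate its own argument $z\in\mathbb R^d$ and define

$$
\Pi_G(z):=\sum_{i=1}^k\frac{w_i e^{\beta_i^\top z}}{\sum_j w_je^{\beta_j^\top z}}\,\delta_{\eta_i},
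\qquad
g_G(y|x,z):=\int f(y|x,\eta)\,\Pi_G(z)(\mathrm d\eta).
\tag{1}
$$

The *routing measure* $\Pi_G(z)$ records the experts and the probability of using each. The MoE with transformation $M$ has conditional density $g_G^M(y|x):=g_G(y|x,M(x))$. The standard gate is $M(x)=x$.

Our main example is the multinomial logistic expert

$$
f(s|x,\eta)=\frac{\exp(a_s+b_s^\top x)}{\sum_{\ell=1}^K\exp(a_\ell+b_\ell^\top x)},\qquad s\in[K],
\tag{2}
$$

where $K\ge2$, $(a_K,b_K)=0$, and $\eta$ is the matrix with rows $(a_\ell,b_\ell^\top)$, $\ell<K$. The expert is *collapsed* if all its slopes $b_\ell$ vanish.

**Maximum Likelihood Estimation.** Given $n$ independent observations from $g^M_{G_*}$, where $G_*$ has $k_*\le k$ atoms, the maximum likelihood estimator (MLE) is

$$
\widehat G_n\in\operatorname*{arg\,max}_{G\in\mathcal O_k(\Theta)}\sum_{i=1}^n\log g_G^M(Y_i|X_i).
$$

**Main Challenges.** Fix any compact set $\mathcal Z$ that contains $M(\mathcal X)$ for the transformations being compared. With $V$ the total variation distance, define

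$$
\begin{aligned}
V_M(G,G')&:=\mathbb E_X\big[V(g_G^M(\cdot|X),g_{G'}^M(\cdot|X))\big],\\
\Delta(G,G')&:=\sup_{x\in\mathcal X,\,z\in\mathcal Z}V(g_G(\cdot|x,z),g_{G'}(\cdot|x,z)).
\end{aligned}
$$

Every transformation satisfies $V_M\le\Delta$. We seek one for which $V_M\gtrsim\Delta$. There are two obstacles. First, the data lie on the graph of $M$, a $d$-dimensional subset of $\mathbb R^{2d}$. Second, when both $G$ and $G'$ vary, their densities can cancel to an order that is unknown in advance, so a Taylor expansion of prescribed order does not suffice.

**Contribution.** Our results are as follows (see also Table 1).

**1. A characterization.** An analytic element-wise transformation gives $V_M\gtrsim\Delta$ for all tame experts exactly when it is *wild*, meaning not tame (Theorem 4.1). Every nonconstant periodic function is wild. No identifiability condition is imposed on the experts.

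**2. Universal optimality.** In classification, a wild transformation has the smallest sample complexity among all transformations, up to a factor that does not depend on the loss or the accuracy. Its routing measure is as easy to estimate as a mixture with covariate-free weights (Theorem 4.3).

**3. Exact rates for multinomial logistic experts.** We obtain a matching pair of uniform bounds and a pointwise rate, all without logarithmic factors (Theorem 4.4). We also show that the standard gate fails without any collapse, and that no transformation recovers an over-specified collapsed expert (Section 3).

*Table 1. Rates for the regular multinomial logistic experts of Section 2.*

| Gate input | Fixed regular truth | Worst case |
|---|---|---|
| Standard, $\mathcal B$ large enough | unidentifiable if $k\ge K(k_*+1)$ | unidentifiable if $k\ge2K$ |
| Wild, any $k$ | $n^{-1/2}$ exact-specified, $n^{-1/4}$ over-specified | $n^{-1/(4k-2)}$ |
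| Arbitrary, even adaptive | | no faster than $n^{-1/(4k-2)}$ |

**Practical Implications.** The transformation $x+\varepsilon\sin x$ changes the standard gate arbitrarily little and already attains the optimal rates, although the constants depend on $\varepsilon$. A slow rate that persists under a periodic transformation cannot be improved by any other preprocessing of the gate input.

**Outline.** Section 2 gives definitions and the density estimation rate. Sections 3 and 4 treat tame and wild transformations, respectively. Section 5 concludes. Full proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$, $\tilde x=(1,x^\top)^\top$ and $\sigma(t)=1/(1+e^{-t})$. Powers of vectors use multi-indices. The relation $A\lesssim B$ means $A\le CB$. Unless stated otherwise, $C$ may depend on the expert family, $k$, $\Theta$, $M$, $\mathcal X$, $\mathcal Z$ and the law of $X$, but not on $n$ or on the mixing measures.

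## 2. Preliminaries

Fix an o-minimal structure $\mathcal S$ on the real field that contains the exponential function; see van den Dries (1998). "Definable" means definable in $\mathcal S$ with real parameters. Definable functions are closed under arithmetic, composition and differentiation. A definable subset of $\mathbb R$ is a finite union of points and intervals. One may take $\mathcal S=\mathbb R_{\exp}$ (Wilkie, 1996), or its Pfaffian closure (Speissegger, 1999), which also contains the error function.

**Definition 2.1 (Tame Experts).** An expert family is *tame* if there is an open set $U\supset\Omega$ such that:

1. for every $y$, the function $(x,\eta)\mapsto f(y|x,\eta)$ is definable and real analytic on $\mathbb R^d\times U$;
2. the map $(x,\eta)\mapsto f(\cdot|x,\eta)\in L^1(\nu)$ is real analytic there.

The second condition is automatic for finitely many labels. A *tame classifier* is a tame family with labels in $[K]$ and $f>0$.

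The experts (2) are tame classifiers. They remain so when the affine logits are replaced by a network of any fixed architecture built from affine maps, sigmoid, tanh, softplus, SiLU, softmax attention and regularized layer normalization. With the Pfaffian closure, GELU is allowed too. Gaussian experts whose means and log-variances are such networks are also tame, since the Gaussian density is an analytic $L^1$-valued function of its mean and variance.

**Definition 2.2 (Wild Transformations).** Let $M(x)=(m(x_1),\dots,m(x_d))$, where $m:\mathbb R\to\mathbb R$ is nonconstant and real analytic. We call $M$ *tame* if $m$ is definable, and *wild* otherwise.

The identity, sigmoid, tanh and powers are tame. A nonconstant periodic analytic function has an infinite discrete level set, so it is wild for every $\mathcal S$. Hence $t+\varepsilon\sin t$ is also wild for $\varepsilon\ne0$.

**Proposition 2.3 (Density Estimation Rate).** *Consider a tame classifier and a real analytic $M$ on $\mathbb R^d$. For every $G_*\in\mathcal O_k(\Theta)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $G\in\mathcal O_k(\Theta)$ whose likelihood is at least that of $G_*$ satisfies*

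$$
V_M(G,G_*)\lesssim\sqrt{\log(e/\delta)/n}.
$$

The proof is in Appendix B. Rates without logarithmic factors are familiar for analytic models (Watanabe, 2009). We include a proof because we need uniformity in $G_*$.

**Loss Functions.** For the experts (2), call $\eta\in\Omega$ *regular* if $b_1,\dots,b_{K-1}$ are linearly independent and no other expert in $\Omega$ is obtained from it by permuting the class labels. For $K=2$, this says that $b_1\ne0$ and $-\eta\notin\Omega$. For example, suppose the first coordinates of $b_1,\dots,b_K$ are nonincreasing throughout $\Omega$. Then every interior point with independent slopes is regular, and $\Omega$ may still contain collapsed experts.

For a compact set $\Omega_0$ of regular experts, define

$$
\mathcal W(\Pi,\Pi'):=\sup_\varphi\int\varphi\,\mathrm d(\Pi-\Pi'),
$$

where $\varphi:\Omega\to[-1,1]$ ranges over the 1-Lipschitz functions that vanish outside $\Omega_0$. When $\Omega_0=\Omega$, this is equivalent to the Wasserstein distance $W_1$.

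For $\Pi_*=\sum_j\pi_j^*\delta_{\eta_j^*}$, partition $\Omega$ into the Voronoi cells $\mathcal C_j$ of the distinct points $\eta_j^*$, and put

$$
\mathcal D(\Pi,\Pi_*):=\sum_j\Big[|\Pi(\mathcal C_j)-\pi_j^*|+\Big\|\int_{\mathcal C_j}(\eta-\eta_j^*)\,\mathrm d\Pi\Big\|+\int_{\mathcal C_j}\|\eta-\eta_j^*\|^2\,\mathrm d\Pi\Big].
$$

This is an analogue, for routing measures, of the Voronoi loss of Nguyen et al. (2024a).

## 3. Standard Softmax Gating and Tame Transformations

This section separates two sources of non-identifiability. The proofs are in Appendix C.2. The first source is the shared input, and it does not require collapse.

**Proposition 3.1 (Standard Gate).** *Consider the experts (2) and $M(x)=x$. Let $G_*$ have $k_*$ atoms with distinct experts. Suppose that $\eta_1^*$ is interior to $\Omega$ and that $\beta_j^*+b_{1\ell}^*\in\mathcal B$ for all $j,\ell$. If $k\ge K(k_*+1)$, there is $G\in\mathcal O_k(\Theta)$ with $g_G^M=g_{G_*}^M$ that does not use the expert $\eta_1^*$.*

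A tame transformation does not remove this source in general.

**Proposition 3.2 (Tame Transformations).**

*(i) For every tame $M$, there are a tame binary classifier and two mixing measures with two atoms each, having no expert in common, such that $V_M(G,G')=0<\Delta(G,G')$. For $M(x)=x$, the experts are logistic and not collapsed.*

*(ii) Let $d=1$, $K=2$, $k=3$ and $\mathcal B=[-1,1]$, and let $\Omega$ consist of the three logistic experts $\sigma(x-\log r)$, $r=1,2,3$. With $M=\sigma$, the minimax error for the routing probabilities is at least of order $n^{-1/6}$. With a wild $M$, it is $O(n^{-1/2})$.*

The second source is collapse, and it does not involve the gate input.

**Proposition 3.3 (Expert Collapse).** *Consider the experts (2). Suppose that $G_*$ has a collapsed expert $(a_1^*,0)$, that $(a,0)\in\Omega$ for all $a$ near $a_1^*$, and that $k>k_*$. This expert can be replaced by two different ones so that the resulting $G$ satisfies $\Delta(G,G_*)=0$.*

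Consequently, Propositions 2.1 and 4.2 and Theorems 3.1 and 4.4 of Nguyen et al. (2024a) do not hold in the generality stated there. We use none of those results.

## 4. Modified Softmax Gating with Wild Transformations

### 4.1 Decoupling of the Gate and the Experts

**Theorem 4.1 (Decoupling).** *For $M$ as in Definition 2.2, the following are equivalent.*

*(a) $M$ is wild.*

*(b) For every tame expert family, every $k$, $\Theta$, $\mathcal X$ and $\mathcal Z$, and every law of $X$ as in the setup, there is $c>0$ such that*

$$
V_M(G,G')\ge c\,\Delta(G,G')\qquad\text{for all }G,G'\in\mathcal O_k(\Theta).
\tag{3}
$$

The proof is in Appendix A.2. We make two comments.

(i) For every measurable $M':\mathcal X\to\mathcal Z$, inequality (3) gives $V_M\ge cV_{M'}$. Hence any total variation lower bound that holds under some transformation, for any loss, also holds under every wild transformation. This includes losses on the gating parameters, and it includes Gaussian experts.

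(ii) The data need not cover a period of $m$. The theorem applies to $m=\cos$ even on a small ball where $M$ is injective.

The constant $c$ is not explicit. For periodic transformations of high frequency, however, the comparison with an independent gate input holds with a constant close to one.

**Proposition 4.2 (High Frequencies).** *Consider tame experts and a $2\pi$-periodic $m$, and put $M_\omega(x)=M(\omega x)$. Let $\xi$ be uniform on $[0,2\pi]^d$ and independent of $X$. Define $V_\infty$ as $V_M$, but with gate input $M(\xi)$. For every $\varepsilon>0$ and all sufficiently large $\omega$,*

$$
(1-\varepsilon)V_\infty\le V_{M_\omega}\le(1+\varepsilon)V_\infty\qquad\text{on }\mathcal O_k(\Theta)^2.
$$

### 4.2 Optimality

In a *controlled experiment* of size $n$, the statistician chooses each $(x_i,z_i)\in\mathcal X\times\mathcal Z$ as a randomized function of the past, and then observes $Y_i\sim g_G(\cdot|x_i,z_i)$. Sampling under any measurable transformation $M':\mathcal X\to\mathcal Z$ is a special case.

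**Theorem 4.3 (Universal Optimality).** *Consider a tame classifier and a wild $M$. There is a constant $C$ such that the following statements hold for all $n\ge1$, $\alpha\ge0$, $\delta\in(0,1)$ and $N\ge Cn\log(e/\delta)$.*

*(i) Let $L$ be any pseudometric on $\mathcal O_k(\Theta)$ and $\mathcal G$ any weakly closed subset. Suppose that some estimator in some controlled experiment of size $n$ has $L$-error at most $\alpha$ with probability at least $3/4$, for every truth in $\mathcal G$. Then, for every $G_*\in\mathcal G$, the MLE over $\mathcal G$ from $N$ observations of $g^M_{G_*}$ satisfies*

$$
L(\widehat G_N,G_*)\le2\alpha
$$

*with probability at least $1-\delta$.*

*(ii) Let $L$ be any pseudometric on probability measures with at most $k$ atoms in $\Omega$. Suppose that, in the model with covariate-free weights, some estimator from $n$ observations has $L$-error at most $\alpha$ with probability at least $3/4$, for every truth. Then, for every $G_*\in\mathcal O_k(\Theta)$, the MLE from $N$ observations of $g^M_{G_*}$ satisfies*

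$$
\sup_{z\in\mathcal Z}L\big(\Pi_{\widehat G_N}(z),\Pi_{G_*}(z)\big)\le2\alpha
$$

*with probability at least $1-\delta$.*

The proof is in Appendix A.3. The constant $C$ does not depend on $L$ or $\mathcal G$. Part (ii) extends the comparison beyond softmax gates. Any gating family that can produce all constant weight vectors contains the covariate-free model. No such family can therefore have a better minimax rate for the routing measure.

### 4.3 Multinomial Logistic Experts

**Theorem 4.4 (Parameter Estimation Rates).** *Consider the experts (2) and a wild $M$.*

*(i) Let $\Omega_0\subset\Omega$ be a compact set of regular experts. With constants that may also depend on $\Omega_0$,*

$$
\sup_{z\in\mathcal Z}\mathcal W(\Pi_G(z),\Pi_{G'}(z))^{2k-1}\lesssim V_M(G,G')
$$

*for all $G,G'\in\mathcal O_k(\Theta)$, and*

$$
\sup_{G_*\in\mathcal O_k(\Theta)}\mathbb E\sup_{z\in\mathcal Z}\mathcal W\big(\Pi_{\widehat G_n}(z),\Pi_{G_*}(z)\big)\lesssim n^{-1/(4k-2)}.
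$$

*If $\Omega_0$ has nonempty interior, every estimator in every controlled experiment has worst-case risk $\gtrsim n^{-1/(4k-2)}$, even at a single $z$.*

*(ii) Suppose that all experts of $G_*$ are regular. With constants that may also depend on $G_*$,*

$$
\sup_{z\in\mathcal Z}\mathcal D(\Pi_G(z),\Pi_{G_*}(z))\lesssim V_M(G,G_*)
$$

*for all $G\in\mathcal O_k(\Theta)$. At $G=\widehat G_n$, the left side has expectation $O(n^{-1/2})$.*

The proof is in Appendix A.4. In part (i), experts may merge, weights may vanish, and experts outside $\Omega_0$ may collapse. Thus collapse does not change the minimax rate for the regular experts. Part (ii) gives the rate $n^{-1/2}$ for the routing probabilities and for an expert fitted by one atom. An expert fitted by several atoms has weighted root mean square error $O_P(n^{-1/4})$. These rates hold for every $k\ge k_*$, in contrast with Proposition 3.1.

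### 4.4 Proof Sketch

Suppose that $M$ is wild and (3) fails along a sequence $(G_n,G_n')$.

**Step 1.** By resolution of singularities, a subsequence of $(g_{G_n}-g_{G_n'})/\Delta(G_n,G_n')$ converges to a nonzero *finite* combination $H$ of parameter derivatives of the model. We never need to know the order of these derivatives.

**Step 2.** Since the combination is finite, $H$ is analytic and definable on all of $\mathbb R^d\times\mathbb R^d$. It vanishes on the observed part of the graph of $M$, and hence on the whole graph.

**Step 3.** The zero set of a nonzero definable analytic function cannot contain the graph of a wild transformation. This is a contradiction.

## 5. Discussion

We have characterized the analytic element-wise transformations that remove every interaction caused by the shared input of the gate and the experts. Among the element-wise examples listed with the definition of the modified gate in Nguyen et al. (2024a), only the cosine has this property.

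**Technical novelty.** Econometric analyses of mixtures often assume a variable that changes the weights but not the components (Henry et al., 2014). Theorem 4.1 shows that, for tame experts, a deterministic function of the existing covariate does as well, uniformly over all pairs of parameters.

Several tools come from earlier work. Factoring a function-valued analytic map after resolution follows Watanabe (2009). O-minimality was applied to neural networks by Macintyre and Sontag (1993). The reduction in Theorem 4.3 is a two-point argument in the manner of Donoho and Liu (1991). The exponent $4k-2$ for ordinary mixtures is due to Heinrich and Kahn (2018). Our moment and projection arguments follow Wu and Yang (2020) and Doss et al. (2023). The binary case of Lemma C.1 adapts the uniqueness arguments of Sussmann (1992) and Albertini et al. (1993).

**Limitations and future directions.** Each transformation is assessed on data from its own model, as in Nguyen et al. (2024a), and we make no claim under misspecification. Our constants are not effective, and their growth with $k$ and $d$ is open. ReLU experts and top-$K$ routing are not analytic and are not covered. Regular experts exist only when $d\ge K-1$; this restriction affects Theorem 4.4 but not Theorems 4.1 and 4.3. We do not address the computation of the MLE.

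## References

- Albertini, F., Sontag, E. and Maillot, V. (1993). Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge.
- Grünbaum, B. (2003). *Convex Polytopes*, 2nd ed. Springer.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.* 5.
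- Ho, N., Yang, C.-Y. and Jordan, M. (2022). Convergence rates for Gaussian mixtures of experts. *JMLR* 23.
- Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.
- Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
- Macintyre, A. and Sontag, E. (1993). Finiteness results for sigmoidal "neural" networks. *STOC*.
- Nguyen, H., Nguyen, T. and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*.
- Nguyen, H., Akbarian, P., Nguyen, T. and Ho, N. (2024a). A general theory for softmax gating multinomial logistic mixture of experts. *ICML*. arXiv:2310.14188.
- Nguyen, H., Ho, N. and Rinaldo, A. (2024b). Sigmoid gating is more sample efficient than softmax gating in mixture of experts. *NeurIPS*.
- Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.
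- Pham, T. M., Cao, T., Nguyen, V., Nguyen, H., Ho, N. and Rinaldo, A. (2026). Rethinking multinomial logistic mixture of experts with sigmoid gating function. arXiv:2602.01466.
- Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge.
- Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

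## Appendix A. Proofs for Decoupling and Parameter Estimation

### A.1 Key Results

We use Hironaka's theorem in the following form (Bierstone and Milman, 1988, Corollary 4.9). Let $h\not\equiv0$ be real analytic on an open ball $B$. There are a real analytic manifold $W$ and a proper surjective analytic map $\rho:W\to B$ such that, in suitable coordinates centered at any point of $W$, the function $h\circ\rho$ is a monomial times a nonvanishing analytic function.

For a Banach-valued analytic map $F$, let $\mathcal J(F,t)$ be the set of finite linear combinations of the derivatives $\partial^\gamma F(t)$, $|\gamma|\ge0$.

**Lemma A.1.** *Let $F$ be a real analytic map from an open subset of $\mathbb R^p$ to a real Banach space $\mathfrak B$.*

*(i) If $t_n\to t_0$ in the domain and $F(t_n)\ne0$, then a subsequence of $F(t_n)/\|F(t_n)\|$ converges in norm to an element of $\mathcal J(F,t_0)$.*

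*(ii) Let $T$ be a compact subset of the domain. The closure $\mathcal K$ of $\{F(t)/\|F(t)\|:t\in T,\ F(t)\ne0\}$ is compact. If a continuous seminorm $q$ is positive on $\mathcal J(F,t)\setminus\{0\}$ for every $t\in T$, then $q(F(t))\gtrsim\|F(t)\|$ on $T$.*

*Proof.* (i) The ring of real analytic germs at $t_0$ is Noetherian. The ideal generated by all germs $\lambda\circ F$, $\lambda\in\mathfrak B^*$, is therefore generated by finitely many of them, say $h_j=\lambda_j\circ F$. The germ $h=\sum_jh_j^2$ is nonzero, since otherwise every Taylor coefficient of $F$ at $t_0$ would vanish.

Apply resolution to $h$ on a ball around $t_0$, and choose $u_n$ with $\rho(u_n)=t_n$. By properness, a subsequence converges to a point above $t_0$. In coordinates centered there,

$$
h\circ\rho(u)=u^{2\kappa}e(u),\qquad e(0)>0.
$$

The exponents are even because $h\ge0$.

It follows that $|h_j\circ\rho|\lesssim|u^\kappa|$. Hence $\partial_{u_i}^l(h_j\circ\rho)$ vanishes on $\{u_i=0\}$ for $l<\kappa_i$, so $u^\kappa$ divides $h_j\circ\rho$. It then divides the germ $\lambda\circ F\circ\rho$ for every $\lambda$. By the Hahn–Banach theorem, every monomial with a nonzero coefficient in the Taylor series of $F\circ\rho$ is divisible by $u^\kappa$. Thus

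$$
F\circ\rho(u)=u^\kappa H(u)
$$

with $H$ analytic. Since $\sum_j\lambda_j(H(0))^2=e(0)$, we have $H(0)\ne0$.

Along a subsequence on which $u_n^\kappa$ has constant sign, $F(t_n)/\|F(t_n)\|$ converges to $\pm H(0)/\|H(0)\|$. Finally, $H(0)=\partial^\kappa(F\circ\rho)(0)/\kappa!$ lies in $\mathcal J(F,t_0)$ by the chain rule.

(ii) By (i), $\mathcal K$ is compact and each of its points is a unit vector in some $\mathcal J(F,t)$, $t\in T$. So $q$ is bounded below on $\mathcal K$ by a positive constant. ∎

**Lemma A.2.** *Let $M$ be wild, and let $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be definable and real analytic. If $H(x,M(x))=0$ on a set of positive Lebesgue measure, then $H\equiv0$.*

*Proof.* By analyticity, $H(x,M(x))=0$ for all $x\in\mathbb R^d$.

First let $d=1$, and suppose that $H\not\equiv0$. Its zero set is definable and has empty interior. By cell decomposition (van den Dries, 1998, Chapter 3), finitely many points cut $\mathbb R$ into open intervals, over each of which the zero set is a finite union of disjoint graphs of continuous definable functions. Since $m$ is continuous, it equals one of these functions on each interval. Hence $m$ is definable, a contradiction.

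For general $d$, we free one coordinate at a time. Suppose that $H(x,z)=0$ whenever $z_i=m(x_i)$ for all $i\ge j$; this holds for $j=1$. Fix all coordinates except $(x_j,z_j)$, subject to $z_i=m(x_i)$ for $i>j$. The fixed values are real parameters, so the resulting function of $(x_j,z_j)$ is definable and analytic. It vanishes on the graph of $m$, and therefore identically. This proves the hypothesis for $j+1$. After $d$ steps, $H\equiv0$. ∎

### A.2 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Proposition 3.2(i) shows that (b) fails when $M$ is tame. Now let $M$ be wild.

**Step 1.** Let $t$ list the weights and atoms of $G$ and $G'$. It ranges over a compact set $T$. Define

$$
F(t):=g_G-g_{G'}\in\mathfrak B:=C\big(\mathcal X\times\mathcal Z;L^1(\nu)\big).
$$

The denominators in (1) are bounded away from zero on $T\times\mathcal Z$. So the difference is an analytic $L^1$-valued function of $(t,x,z)$ near the compact set $T\times\mathcal X\times\mathcal Z$. Its Cauchy estimates are uniform on that set, and therefore $F$ is a $\mathfrak B$-valued analytic map near $T$.

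Let $q(H):=\mathbb E_X\|H(X,M(X))\|_{L^1(\nu)}$, a continuous seminorm on $\mathfrak B$. Then

$$
\|F(t)\|=2\Delta(G,G'),\qquad q(F(t))=2V_M(G,G').
$$

**Step 2.** Take $t\in T$ and $H\in\mathcal J(F,t)$. An $L^1$ derivative agrees almost everywhere with the pointwise derivative. Thus $H$ is represented by a finite combination $H(y|x,z)$ of pointwise parameter derivatives of $g_G-g_{G'}$. At $t$, the denominators in (1) are positive for every real $z$. For each $y$, the function $H(y|\cdot,\cdot)$ is therefore definable and analytic on $\mathbb R^d\times\mathbb R^d$.

**Step 3.** Suppose that $q(H)=0$. By Fubini's theorem, for $\nu$-almost every $y$, the function $H(y|x,M(x))$ vanishes on a set of positive Lebesgue measure. Lemma A.2 gives $H=0$. Lemma A.1(ii) now yields (3). ∎

*Proof of Proposition 4.2.* Use the same $F$, with $\mathcal Z\supset M(\mathbb R^d)$. Let $q_\omega$ and $q_\infty$ be the seminorms with gate inputs $M(\omega X)$ and $M(\xi)$.

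By the Riemann–Lebesgue lemma, $(X,\omega X\bmod2\pi)$ converges in law to $(X,\xi)$. Hence $q_\omega\to q_\infty$ pointwise on $\mathfrak B$. These seminorms are 1-Lipschitz, so the convergence is uniform on the compact set $\mathcal K$.

If $H\in\mathcal J(F,t)$ and $q_\infty(H)=0$, analyticity gives $H(y|x,M(u))=0$ for all $x,u$ and almost every $y$. Since $M(\mathbb R^d)$ has nonempty interior, $H=0$. So $q_\infty$ is bounded away from zero on $\mathcal K$, and $q_\omega/q_\infty\to1$ uniformly there. When $F(t)=0$, both distances vanish. ∎

### A.3 Proof of Theorem 4.3

Let $c_0>0$ be the minimum of $f$ on $[K]\times\mathcal X\times\Omega$. At any input $(x,z)\in\mathcal X\times\mathcal Z$, the Kullback–Leibler divergence between the label distributions of $G$ and $G'$ is at most their $\chi^2$ divergence, and hence at most $4\Delta(G,G')^2/c_0$. By the chain rule and Pinsker's inequality, the laws of any controlled experiment of size $n$ satisfy

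$$
V(\mathbb P_G,\mathbb P_{G'})\le\sqrt{2n/c_0}\;\Delta(G,G').
\tag{4}
$$

(i) Let $G,G'\in\mathcal G$ satisfy $L(G,G')>2\alpha$. The events that the given estimator is within $\alpha$ of $G$ and within $\alpha$ of $G'$ are disjoint. So the left side of (4) is at least $1/2$. Therefore

$$
\Delta(G,G')^2<\frac{c_0}{8n}\quad\Longrightarrow\quad L(G,G')\le2\alpha.
$$

By Proposition 2.3 and Theorem 4.1, with probability at least $1-\delta$,

$$
\Delta(\widehat G_N,G_*)^2\le C_1\log(e/\delta)/N,
$$

where $C_1$ does not depend on $\mathcal G$ or $L$. Any $C>8C_1/c_0$ gives the claim.

(ii) Fix $z\in\mathcal Z$. The covariate-free models with mixing measures $\Pi_G(z)$ and $\Pi_{G'}(z)$ are the experiments in which $z_i=z$ for all $i$. The same argument shows that $\Delta(G,G')^2<c_0/(8n)$ implies $L(\Pi_G(z),\Pi_{G'}(z))\le2\alpha$. This implication is deterministic and holds for every $z$, so the claim follows on the same event. ∎

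### A.4 Proof of Theorem 4.4

For a signed measure $\mu$ on $\Omega$, put

$$
\varepsilon(\mu):=\sup_{x\in\mathcal X}\sum_{s=1}^K\Big|\int f(s|x,\eta)\,\mathrm d\mu(\eta)\Big|.
$$

Theorem 4.1 gives

$$
\sup_{z\in\mathcal Z}\varepsilon\big(\Pi_G(z)-\Pi_{G'}(z)\big)=2\Delta(G,G')\lesssim V_M(G,G').
\tag{5}
$$

**Lemma A.3.** *Let $\mu_n=\sum_{i=1}^{2k}c_{ni}\delta_{\eta_{ni}}$ be signed measures on $\Omega$ whose coefficients and atoms converge. Let $\eta^\circ$ be regular, and let $I=\{i:\eta_{ni}\to\eta^\circ\}$. There is a constant $C$ such that, for all large $n$,*

$$
\max_{|\gamma|\le2k}\ \sup_{\|x\|\le1}\Big|\sum_{i\in I}c_{ni}\big((\eta_{ni}-\eta^\circ)\tilde x\big)^\gamma\Big|\le C\varepsilon(\mu_n).
\tag{6}
$$

*Proof.* For $t=(c_i,\eta_i)_{i\le2k}$, let $F_1(t)=\sum_ic_if(\cdot|\cdot,\eta_i)$, as a function on $[K]\times\mathcal X$. Let $F_2(t)$ be the tuple of polynomials in $x$ that appear in (6). The map $F=(F_1,F_2)$ is analytic.

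If the claim fails, Lemma A.1(i) gives a nonzero $H\in\mathcal J(F,t_0)$ with first component zero, where $t_0$ is the limiting parameter.

Apply the differential operator that defines $H$ to $\sum_ic_i\psi(\eta_i)$, for a smooth $\psi$. The result is $\sum_j\Lambda_j\psi$, where each $\Lambda_j$ is a finite combination of derivatives at one of the distinct limiting atoms. The $\Lambda_j$ do not depend on $\psi$. Let $\Lambda_1$ be the part that comes from the indices in $I$.

The first component of $H$ is $\sum_j\Lambda_jf(\cdot|x,\cdot)$. It vanishes on $\mathcal X$, and by analyticity on $\mathbb R^d$. The second component consists of the polynomials $\Lambda_1[((\eta-\eta^\circ)\tilde x)^\gamma]$. These vanish by Lemma C.1, so $H=0$, a contradiction. ∎

**Upper bound in (i).** By (5) and Proposition 2.3, it suffices to prove that $\mathcal W(\Pi,\Pi')^{2k-1}\lesssim\varepsilon(\Pi-\Pi')$ for probability measures with at most $k$ atoms. The risk bound then follows by integrating the tail.

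Suppose instead that $\mathcal W(\Pi_n,\Pi_n')^{2k-1}>n\varepsilon_n$, where $\varepsilon_n=\varepsilon(\Pi_n-\Pi_n')$. Then $\varepsilon_n\to0$. Pass to a subsequence on which all weights and atoms converge. Atoms with a limit outside $\Omega_0$ eventually contribute nothing to $\mathcal W$. Consider a limit $\eta^\circ\in\Omega_0$, with index set $I$.

We first project the atoms to a line. For nonzero matrices $D_1,\dots,D_J$, the polynomial $\prod_jv^\top D_j\tilde x$ in $(v,x)$ is nonzero. Hence

$$
\max_{\|v\|,\|x\|\le1}\min_j|v^\top D_j\tilde x|
$$

is positive and continuous on the compact set of $J$-tuples of unit-norm matrices. We can therefore choose $v_n,x_n$ in the unit balls so that the numbers $s_{ni}=v_n^\top(\eta_{ni}-\eta^\circ)\tilde x_n$ satisfy

$$
|s_{ni}-s_{nj}|\ge c\|\eta_{ni}-\eta_{nj}\|\qquad(i,j\in I),
$$

with $c>0$ independent of $n$. By (6), $|\sum_{i\in I}c_{ni}s_{ni}^l|\lesssim\varepsilon_n$ for $0\le l\le2k-1$.

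Let $\varphi$ be a test function for $\mathcal W$. There is a $(1/c)$-Lipschitz function $\psi:\mathbb R\to[-1,1]$ with $\psi(s_{ni})=\varphi(\eta_{ni})$. Its mollification $\psi_\theta$ at scale $\theta\in(0,1]$ satisfies $\|\psi-\psi_\theta\|_\infty\lesssim\theta$ and $\|\psi_\theta^{(l)}\|_\infty\lesssim\theta^{1-l}$ for $l\ge1$. By Newton's formula, the polynomial that interpolates $\psi_\theta$ at the distinct $s_{ni}$ has degree at most $2k-1$ and coefficients $O(\theta^{2-2k})$. Thus

$$
\Big|\sum_{i\in I}c_{ni}\varphi(\eta_{ni})\Big|\lesssim\theta+\theta^{2-2k}\varepsilon_n.
$$

Take $\theta=\varepsilon_n^{1/(2k-1)}$, or let $\theta\to0$ if $\varepsilon_n=0$. Summing over the limiting atoms gives $\mathcal W(\Pi_n,\Pi_n')^{2k-1}\lesssim\varepsilon_n$, a contradiction.

**Lower bound in (i).** Take $\eta^\circ$ interior to $\Omega_0$, a unit-norm matrix $D$, and a small $\theta>0$. Give the point $\eta^\circ+j\theta D$ the weight $2^{2-2k}\binom{2k-1}{j}$, for $0\le j\le2k-1$. The even and the odd indices define probability measures $\Pi$ and $\Pi'$ with $k$ atoms each.

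Give all atoms the same gating parameter. The resulting $G,G'$ have routing measures $\Pi,\Pi'$ at every $z$. The difference $g_G-g_{G'}$ is a multiple of a finite difference of order $2k-1$, so $\Delta(G,G')\lesssim\theta^{2k-1}$. The test function $(\theta-\|\eta-\eta^\circ\|)_+$ gives $\mathcal W(\Pi,\Pi')\ge2^{2-2k}\theta$.

Let $\theta$ be a small multiple of $n^{-1/(4k-2)}$. By (4), $V(\mathbb P_G,\mathbb P_{G'})\le1/2$. Le Cam's two-point inequality then bounds the worst-case risk below by $\mathcal W(\Pi,\Pi')/8$.

**Proof of (ii).** By (5) and Proposition 2.3, it suffices to rule out a sequence with

$$
\mathcal D(\Pi_n,\Pi_{G_*}(z_n))>n\varepsilon_n,\qquad\varepsilon_n=\varepsilon\big(\Pi_n-\Pi_{G_*}(z_n)\big).
$$

Write $\Pi_n=\sum_i\pi_{ni}\delta_{\eta_{ni}}$, and pass to a subsequence on which $z_n$, the weights and the atoms converge. Let $I_j=\{i:\eta_{ni}\to\eta_j^*\}$, and let $\pi_j^*(z)$ be the mass of $\Pi_{G_*}(z)$ at $\eta_j^*$.

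Apply (6) at $\eta_j^*$ with $|\gamma|\le2$, taking for $x$ the origin and the coordinate vectors. The true atom contributes only when $\gamma=0$. We obtain

$$
\Big|\sum_{i\in I_j}\pi_{ni}-\pi_j^*(z_n)\Big|+\Big\|\sum_{i\in I_j}\pi_{ni}(\eta_{ni}-\eta_j^*)\Big\|+\sum_{i\in I_j}\pi_{ni}\|\eta_{ni}-\eta_j^*\|^2\lesssim\varepsilon_n.
$$

Both measures have mass one, so the atoms outside $\bigcup_jI_j$ have total mass $O(\varepsilon_n)$. For large $n$, the atoms in $I_j$ lie in $\mathcal C_j$. Since $\Omega$ is bounded, $\mathcal D(\Pi_n,\Pi_{G_*}(z_n))\lesssim\varepsilon_n$, a contradiction. ∎

## Appendix B. Proof for Density Estimation

*Proof of Proposition 2.3.* Let $Q$ be a bounded open cube containing $\mathcal X$. Let $\mathcal H$ be the Sobolev space of $\mathbb R^K$-valued functions on $Q$, of an integer order greater than $d/2$. It is a Hilbert space in which point evaluations are uniformly bounded.

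With $t$ as in Appendix A.2, the map $F(t)=\log g_G^M-\log g_{G'}^M\in\mathcal H$ is analytic near $T$. Define

$$
q(H)^2=\mathbb E_X\sum_{s=1}^KH(s|X)^2.
$$

Elements of $\mathcal J(F,t)$ are analytic in $x$, so $q$ is positive on the nonzero ones. By Lemma A.1(ii), $\|F(t)\|_{\mathcal H}\lesssim q(F(t))$ on $T$.

Let $P$ be the law of one observation under $G_*$, let $P_n$ be the empirical measure, and put $\zeta_n=\|P_n-P\|_{\mathcal H^*}$. This is the norm of an average of independent, centered, uniformly bounded vectors in a Hilbert space. Hence $\mathbb E\zeta_n\lesssim n^{-1/2}$. By the bounded differences inequality, $\zeta_n\lesssim\sqrt{\log(e/\delta)/n}$ with probability at least $1-\delta$.

Let $H=\log g_G^M-\log g_{G_*}^M$, and suppose that $P_nH\ge0$. All label probabilities on $\mathcal X$ lie in $[c_0,1]$, with $c_0=\min_{[K]\times\mathcal X\times\Omega}f$. The Kullback–Leibler divergence $-PH$ dominates the squared Hellinger distance, so $q(H)^2\lesssim-PH$. Therefore

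$$
q(H)^2\lesssim-PH\le(P_n-P)H\le\zeta_n\|H\|_{\mathcal H}\lesssim\zeta_n\,q(H).
$$

It follows that $V_M(G,G_*)\lesssim q(H)\lesssim\zeta_n$. No constant depends on $G_*$. ∎

## Appendix C. Proofs for Identifiability

### C.1 Independence at a Regular Expert

**Lemma C.1.** *Consider the experts (2). Let $\eta_1,\dots,\eta_J\in\Omega$ be distinct, with $\eta_1$ regular. Let $\Lambda_j$ be a finite linear combination of derivatives in $\eta$ evaluated at $\eta_j$. If $\sum_j\Lambda_jf(s|x,\cdot)=0$ for all $s\in[K]$ and $x\in\mathbb R^d$, then*

$$
P_\gamma(x):=\frac1{\gamma!}\Lambda_1\big[((\eta-\eta_1)\tilde x)^\gamma\big]\equiv0\qquad\text{for every }\gamma.
$$

*Proof.* By Taylor's formula, $\Lambda_1f$ is the finite sum of the polynomials $P_\gamma(x)$ times the derivatives of order $\gamma$ of the softmax, evaluated at the logits $\eta_1\tilde x$. The other terms have the same form. We compare their complex poles.

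**The case $K=2$.** The identity reads

$$
\sum_j\sum_lP_{jl}(x)\,\sigma^{(l)}(h_j(x))=0,\qquad h_j(x)=\eta_j\tilde x.
$$

Suppose that some $P_{1l}$ is nonzero. Terms with constant $h_j$ are polynomials. Using $\sigma(-v)=1-\sigma(v)$, merge terms with opposite $h_j$, at the cost of another polynomial. This leaves the first term unchanged, because $\eta_1$ is regular. Discard the terms whose coefficients all vanish.

Restrict to a generic real line. The remaining $h_j$ become nonconstant functions $A_j+B_jt$ that are distinct up to sign, and the nonzero coefficients remain nonzero. By the same symmetry, we may take $B_j>0$. Choose $j$ with $B_j$ largest.

For every large prime $p$, term $j$ has a pole at $t_p=(\mathrm i\pi p-A_j)/B_j$. Another term $j'$ can have a pole there only if $A_{j'}/B_{j'}=A_j/B_j$ and $B_{j'}/B_j=p'/p$ for an integer $1\le p'\le p$. Distinctness forces $p'<p$. The ratio then has denominator $p$ in lowest terms, which happens for at most one prime. So the sum has a pole at $t_p$ for all large $p$. It cannot equal a polynomial, which is a contradiction.

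**The case $K\ge3$.** Put $r=K-1$, and let $Z_j$ be the denominator of (2) at $\eta_j$. Since $\eta_1$ has independent slopes, a real affine change of variables gives

$$
Z_1(x)=1+y_1+\dots+y_r,\qquad y_\ell=e^{x_\ell}.
$$

Let $S=\{x\in\mathbb C^d:Z_1(x)=0\}$, a smooth complex hypersurface.

**Step 1: $S$ is connected.** Let $A=\{y\in(\mathbb C\setminus\{0\})^r:1+\sum_\ell y_\ell=0\}$, which is connected. Then $S$ covers $A\times\mathbb C^{d-r}$, and the fibers are the orbits of $2\pi\mathrm i\mathbb Z^r$. Because $r\ge2$, there is a small loop in $A$ along which $y_\ell$ winds once around zero and no other coordinate does. Its lift adds $2\pi\mathrm i$ to $x_\ell$. These loops connect all points of a fiber.

**Step 2: for $j\ge2$, the zeros of $Z_j$ are nowhere dense in $S$.** Otherwise, Step 1 implies that $Z_j$ vanishes on all of $S$.

The group $2\pi\mathrm i\mathbb Z^r\times\mathbb C^{d-r}$ preserves $S$ and multiplies each exponential term of $Z_j$ by a character. Distinct characters are linearly independent, so the terms that share a character sum to zero on $S$. Such a subsum is an exponential times a Laurent polynomial $R(y)$ with positive coefficients and at most $K$ terms. Since $R$ vanishes on $A$, it is divisible by $1+\sum_\ell y_\ell$.

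The Newton polytope of $R$ therefore has the standard $r$-simplex as a Minkowski summand. It has dimension $r$ and at most $r+1$ vertices. So it is a simplex, and the subsum contains all $K$ terms of $Z_j$. A full-dimensional Minkowski summand of a simplex is positively homothetic to it (Grünbaum, 2003, Section 15.1). Up to a monomial factor,

$$
R(y)=C_0+\sum_{\ell=1}^rC_\ell\,y_\ell^{\,p}
$$

for an integer $p\ge1$ and positive $C_\ell$.

Substitute $y_r=-1-y_1-\dots-y_{r-1}$. If $p\ge2$, the coefficient of $y_1$ is $(-1)^ppC_r\ne0$, which is impossible. So $p=1$, and all $C_\ell$ are equal. The logits of $\eta_j$ are then those of $\eta_1$, up to order and a common affine function. This contradicts regularity.

**Step 3: the leading pole.** By Step 2 and Baire's theorem, there is a dense set of points $x^\circ\in S$ such that no $Z_j$, $j\ge2$, vanishes anywhere on $x^\circ+2\pi\mathrm i\mathbb Z^d$.

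Suppose that some $P_\gamma$ is nonzero, and let $l$ be the largest such $|\gamma|$. For the class $s=K$, the first term of the identity is $\sum_\gamma P_\gamma\,\partial^\gamma(1/Z_1)$, with derivatives in $x_1,\dots,x_r$. Multiply the identity by $Z_1^{l+1}$ and let $x$ approach $S$. This gives

$$
\sum_{|\gamma|=l}P_\gamma(x)\,y^\gamma=0\qquad\text{on }x^\circ+2\pi\mathrm i\mathbb Z^d.
$$

The vector $y$ is constant on this lattice. For that $y$, the left side is a polynomial in $x$, so it vanishes for all $x$. These vectors $y$ are dense in the hyperplane $\sum_\ell y_\ell=-1$, and a homogeneous polynomial that vanishes on this hyperplane is zero. Hence $P_\gamma\equiv0$ for $|\gamma|=l$, a contradiction. ∎

### C.2 Proofs of Propositions 3.1–3.3

*Proof of Proposition 3.1.* Write $e^{a^*_{1\ell}}=(u_\ell+v_\ell)/2$, where $u\ne v$ are positive vectors with $u_K=v_K=1$. Let $\eta_u$ and $\eta_v$ have the slopes of $\eta_1^*$ and the intercepts $\log u$ and $\log v$. If $u$ and $v$ are close enough, both experts lie in $\Omega$.

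Write $f_1,f_u,f_v$ for the three experts and $Z_1,Z_u,Z_v$ for their denominators. Then

$$
Z_1=\tfrac12(Z_u+Z_v),\qquad Z_1f_1=\tfrac12(Z_uf_u+Z_vf_v).
$$

Multiply the numerator and denominator of $g_{G_*}^M$ by $Z_1$. This shows that $g_{G_*}^M=g_G^M$, where $G$ is proportional to

$$
\sum_{\ell=1}^K\Big[\tfrac12w_1^*u_\ell\,\delta_{(\beta_1^*+b_{1\ell}^*,\,\eta_u)}+\tfrac12w_1^*v_\ell\,\delta_{(\beta_1^*+b_{1\ell}^*,\,\eta_v)}+\sum_{j=2}^{k_*}w_j^*e^{a_{1\ell}^*}\,\delta_{(\beta_j^*+b_{1\ell}^*,\,\eta_j^*)}\Big].
$$

This measure has at most $K(k_*+1)$ atoms, and none of them uses $\eta_1^*$. ∎

*Proof of Proposition 3.2.* (i) Since $m$ is definable, $f(1|x,\eta)=\sigma(\eta\,m(x_1))$ is a tame classifier. Let $G_{u,v}$ have equal weights, gating parameters $(u,0,\dots,0)$ and $0$, and experts $v$ and $-v$. Then

$$
2g_{G_{u,v}}(1|x,z)-1=\tanh(uz_1/2)\,\tanh(v\,m(x_1)/2).
$$

At $z=M(x)$, this is symmetric in $u$ and $v$. So $V_M(G_{1,2},G_{2,1})=0$.

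Now fix $x\in\mathcal X$ with $m(x_1)\ne0$. The two densities differ by a nonzero analytic function of $z_1$, because $\tanh(z_1/2)$ and $\tanh z_1$ are linearly independent. The first coordinates of $\mathcal Z$ form an infinite bounded set, so $\Delta(G_{1,2},G_{2,1})>0$.

(ii) Write $f_r(x)=e^x/(e^x+r)$, so that $M=f_1$. For $r=2,3$, we have $f_1f_r=(rf_r-f_1)/(r-1)$. Mix $f_3$ and $f_2$ with equal weights and gating parameters $\theta>0$ and $0$. Uniformly in $x$, the class probability is

$$
\frac{f_2+f_3}2+\frac\theta4f_1(f_3-f_2)+O(\theta^3)
=\frac\theta8f_1+\Big(\frac12-\frac\theta2\Big)f_2+\Big(\frac12+\frac{3\theta}8\Big)f_3+O(\theta^3).
$$

This model never uses $f_1$. It is within $O(\theta^3)$ of a covariate-free mixture that uses $f_1$ with probability $\theta/8$. Le Cam's inequality, with $\theta$ a small multiple of $n^{-1/6}$, gives the lower bound.

The functions $f_1,f_2,f_3$ are linearly independent, so the routing probabilities of any $G,G'$ differ by $O(\Delta(G,G'))$. For a wild $M$, Theorem 4.1 and Proposition 2.3 give the rate $n^{-1/2}$. ∎

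*Proof of Proposition 3.3.* The collapsed expert is a constant vector $p$ in the open probability simplex. Write $p=(p'+p'')/2$ with $p'\ne p''$ close to $p$. Both are collapsed experts in $\Omega$. Replace the atom by two atoms with half its weight, the same gating parameter, and the experts $p'$ and $p''$. This leaves $g_{G_*}(\cdot|x,z)$ unchanged for all $x$ and $z$. ∎
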